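# INVERSE REGRESSION FOR SECOND-ORDER PROCESSES: SHARP CONDITIONS FOR CONSISTENCY AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

Let $X$ be a second-order process, and let a response $Y$ depend on $X$ through finitely many indices in its closed span $L_X^2$. Hsing and Ren (2009) proved that the indices can be recovered from $n$ curves observed at $J$ points, assuming fourth moments, $J=o(n)$ and two spectral conditions. We show that bounded variances can replace all four assumptions, giving almost sure convergence in $L^\nu$ for every $\nu<2$. No estimator with values in $L_X^2$ reaches $\nu=2$ in this generality, but any prescribed degree of uniform integrability is enough for it. Under $q>2$ moments we obtain a finite-sample bound and a matching minimax lower bound. In particular, uniform consistency is possible exactly when $\log J=o(n)$.

*AMS subject classifications.* Primary 62H99; secondary 62C20, 62M99.

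*Key words and phrases.* Functional data analysis, heavy tails, minimax rate, sliced inverse regression.

**1. Introduction.** Sliced inverse regression (SIR) estimates the linear features of a predictor that affect a response, without estimating the link function. It was introduced by Li (1991) and extended to random elements of a Hilbert space by Ferré and Yao (2003). Hsing and Ren (2009), cited below as HR, removed the need for a Hilbert space of paths by working in the reproducing kernel Hilbert space (RKHS) of the predictor. This paper determines the moment and design conditions needed in their setting, and the rate that can be attained.

Let $\{X_t,t\in T\}$ be a zero-mean, second-order process with covariance function $R$, and let $L_X^2$ be its closed span in $L^2$. Let $\mathcal E=\operatorname{span}\{\xi_1,\dots,\xi_p\}\subseteq L_X^2$ have dimension $p\ge1$. We assume throughout:

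(IR1) Given $\xi_1,\dots,\xi_p$, the response $Y$ is independent of $X$.

(IR2) $E(U\mid\xi_1,\dots,\xi_p)\in\mathcal E$ for every $U\in L_X^2$.

The data are $n$ independent copies of $(Y,\mathbf X)$, where $\mathbf X=(X_{t_1},\dots,X_{t_J})^T$. An estimator of an index is called *linear* if it equals $\hat{\mathbf b}^T\mathbf X$, with $\hat{\mathbf b}$ any measurable function of the data and $\mathbf X$ a new observation. Its error is computed with the data held fixed. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. Sample averages and frequencies are denoted by $E_n$ and $P_n$.

Theorem 11 of HR concerns SIR on $k$ sample principal components. It gives convergence in probability, as $n\to\infty$ and then $k$ increases, if $\sup_tEX_t^4<\infty$, $J=o(n)$ and two spectral conditions hold. HR conjectured that $J=o(n)$ could be weakened. Proposition 3 shows that it can be deleted. Our main results, for two other linear estimators, dispense with the spectral conditions as well.

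(i) If $\sup_tEX_t^2<\infty$, an estimator with explicit tuning is strongly consistent in $L^\nu$ for all $\nu<2$. The same estimator is strongly consistent in $L^2$ if a moment of some unknown order above two is bounded (Theorem 4).

(ii) No linear estimator is consistent in $L^2$ for all processes with continuous paths and continuous covariance on $[0,1]$ (Theorem 5).

(iii) If $\sup_t\|X_t\|_q<\infty$ with $q>2$, a squared error of order
$$\inf_{r}\Big\{D_J(r)+r\Big(\frac{\log J}{n}\Big)^{1/2}+r^2\Big(\frac{\log J}{n}\Big)^{1-2/q}\Big\}$$
is attainable. Here $D_J(r)$ is the squared error of approximating the indices with coefficients of $\ell_1$ norm at most $r$. This order is minimax among linear estimators, for all $J\ge4$ if $q\le4$ and for large $J$ if $q>4$ (Theorems 8 and 9).

Optimal rates for functional SIR were obtained by Wang and Lian (2020) and Chen et al. (2023). They treat completely observed curves and indices with square-integrable representers, under fourth-moment and spectral-decay conditions. For the functional linear model, Yan and Yao (2026) allow discrete noisy observations when the $L^4$ and $L^2$ norms of linear functionals are equivalent. Berrendero, Cholaquidis and Cuevas (2020) allow a general element of $L_X^2$ and prove RKHS consistency under sub-Gaussianity. Lin, Zhao and Liu (2019) study $\ell_1$-penalized SIR for sparse, sub-Gaussian vector models. None of these results covers the class considered here, although the extra structure they assume can give faster rates.

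Several ideas are borrowed. The regression form of SIR is from Chen and Li (1998), and the convexity argument behind (i) goes back to Li and Duan (1989). For $\ell_1$ approximation and prediction, see Greenshtein and Ritov (2004), Barron et al. (2008) and Bartlett, Mendelson and Neeman (2012). For clipping heavy-tailed predictors, see Fan, Wang and Zhu (2021). That unseen events can defeat linear predictors is known from Shamir (2015) and Mourtada, Vaškevičius and Zhivotovskiy (2021). Their examples may change with $n$, whereas (ii) uses one fixed model satisfying (IR1) and (IR2).

Section 2 reduces SIR to a set of regressions. Sections 3 and 4 treat consistency and rates, Section 5 gives examples, and Section 6 contains the proofs.

We keep HR's assumptions that the slices recover all of $\mathcal E$ and that the curves are observed without noise at common points. The estimator in (iii) uses $q$, and adaptation of the rate to $q$ is not considered.

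**2. Slice projections.** Partition the range of $Y$ into $I_1,\dots,I_S$, and put $g_s=I(Y\in I_s)$ and $p_s=Eg_s>0$. The map $\Psi_X(U)(t)=E(UX_t)$ is an isometry from $L_X^2$ onto the RKHS of $R$. The SIR operator of HR is $\sum_sp_sh_s\otimes h_s$ on that space, where $h_s(t)=E(X_t\mid Y\in I_s)$.

Let $\zeta_s$ be the orthogonal projection of $g_s$ on $L_X^2$, and let $Q$ be the orthogonal projection on $\mathcal E$. Define $A:\mathbb R^S\to L_X^2$ by $A\mathbf w=\sum_sw_s\zeta_s/\sqrt{p_s}$. Note that $\|A\|\le1$.

PROPOSITION 1. (a) *For $U\in L_X^2$, $E(U\mid Y,\xi_1,\dots,\xi_p)=QU$.*

(b) *Each $\zeta_s$ belongs to $\mathcal E$, and $\Psi_X$ carries $AA^*$ to the SIR operator.*

As in HR, we assume from now on that the SIR operator has rank $p$, so that the $\zeta_s$ span $\mathcal E$. Let $\mu_1\ge\dots\ge\mu_p>0$ be the nonzero eigenvalues of
$$\mathbf G=A^*A=\{E(\zeta_sg_{s'})/\sqrt{p_sp_{s'}}\}_{s,s'},$$
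with orthonormal eigenvectors $\mathbf w_j$. We take $\xi_j=\mu_j^{-1/2}A\mathbf w_j$. These are the indices estimated by HR.

All our estimators have two steps. Write $[x]_\tau=\max\{-\tau,\min(x,\tau)\}$, and let $\tilde U=[U]_\tau$, coordinatewise for vectors. Put
$$\hat p_s=E_ng_s,\qquad \mathbf m_s=E(\mathbf Xg_s),\qquad \hat{\mathbf m}_s=E_n(\tilde{\mathbf X}g_s).$$
The first step produces estimates $\hat\zeta_s=\hat{\mathbf b}_s^T\mathbf X$ of the $\zeta_s$. The second computes the leading eigenvalues $\hat\mu_j$ and orthonormal eigenvectors $\hat{\mathbf w}_j$ of
$$\hat{\mathbf G}=\Big\{\frac{\hat{\mathbf b}_s^T\hat{\mathbf m}_{s'}+\hat{\mathbf b}_{s'}^T\hat{\mathbf m}_s}{2\sqrt{\hat p_s\hat p_{s'}}}\Big\}_{s,s'},$$
and sets
$$\hat\xi_j=\sum_s\hat c_{sj}\hat\zeta_s,\qquad \hat c_{sj}=\hat w_{js}/\sqrt{\hat\mu_j\hat p_s}.\tag{1}$$
If this is undefined, set $\hat\xi_j=0$. The error in $\hat{\mathbf G}$ is controlled by
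$$|\hat{\mathbf b}_s^T\hat{\mathbf m}_{s'}-E(\zeta_sg_{s'})|\le|\hat{\mathbf b}_s^T(\hat{\mathbf m}_{s'}-\mathbf m_{s'})|+\|\hat\zeta_s-\zeta_s\|_1.\tag{2}$$

LEMMA 2. *Let $e=\|\hat{\mathbf G}-\mathbf G\|+\max_s|\hat p_s-p_s|$. There are $c,C>0$, depending only on $S$ and on lower bounds for $\min_sp_s$ and $\mu_p$, with the following property. If $e\le c$, then $|\hat c_{sj}|\le C$, and $\mathcal E$ has an orthonormal basis $\xi_1^*,\dots,\xi_p^*$ such that*
$$\Big\|\sum_s\hat c_{sj}\zeta_s-\xi_j^*\Big\|\le Ce,\qquad j\le p.$$
*If $\mu_j$ is simple, $\xi_j^*$ may be replaced by one of $\pm\xi_j$. Then $C$ also depends on the distance from $\mu_j$ to the other eigenvalues of $\mathbf G$.*

Below, $\xi_j^*$ always denotes this data-dependent basis, and the same replacement is allowed. For statements about a fixed model we use the following design condition, which holds under either design assumption of HR.

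(D) The sequence $t_1,t_2,\dots$ has length $J_\infty\le\infty$, the $X_{t_j}$ span a dense subspace of $L_X^2$, and the first $J_n\uparrow J_\infty$ points are observed at stage $n$.

Let $\mathbf R_J$ and $\mathbf K_J$ be the covariance matrices of $\mathbf X$ and $E(\mathbf X\mid Y)$, and let $\hat{\mathbf R}=E_n\mathbf X\mathbf X^T$. A subscript $k$ denotes truncation to the $k$ largest eigenvalues, and a superscript $-$ the Moore–Penrose inverse. HR's estimator $\hat\xi_{n,k,j}$ is (1) with $\tau=\infty$ and $\hat{\mathbf b}_s=\hat{\mathbf R}_k^-\hat{\mathbf m}_s$. Indeed, if $\mathbf B$ has columns $(\hat{\mathbf R}_k^-)^{1/2}\hat{\mathbf m}_s/\sqrt{\hat p_s}$, then they diagonalize $\mathbf B\mathbf B^T$, while $\hat{\mathbf G}=\mathbf B^T\mathbf B$.

Their spectral conditions (17) and (19), the latter in the form used in their proof, require along a sequence $k_\ell$ that
$$\begin{gathered}\lim_{\ell}\limsup_{J\to J_\infty}\operatorname{tr}\{(\mathbf R_J^--\mathbf R_{J,k_\ell}^-)\mathbf K_J\}=0,\\ \liminf_{J\to J_\infty}J^{-1}\{\lambda_{k_\ell}(\mathbf R_J)-\lambda_{k_\ell+1}(\mathbf R_J)\}>0\quad\text{for each }\ell.\end{gathered}\tag{3}$$
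Here $\lambda_i$ is the $i$th largest eigenvalue and $\lambda_{J+1}=0$. Define
$$u(x)=\sup_tE\{X_t^2I(|X_t|>x)\}.$$

PROPOSITION 3. *Assume (D), (3) and $u(x)\to0$ as $x\to\infty$. Whatever the growth of $J_n$, $\|\hat\xi_{n,k_\ell,j}-\xi_j^*\|\to0$ in probability as $n\to\infty$ and then $\ell\to\infty$.*

This settles HR's conjecture. However, (3) can fail (Example 3), and an iterated limit does not say how to tune the estimator.

**3. Consistency under second moments.** Use the first $J=\min(J_n,\lfloor e^{\sqrt n}\rfloor)$ points. Set $\tau=n^{1/8}$ and $M=n^{1/16}$, and choose $r_n\to\infty$ with $r_n\le\log n$. Let $H$ be Huber's loss, equal to $x^2$ for $|x|\le M$ and to $2M|x|-M^2$ otherwise. In (1), take
$$\hat{\mathbf b}_s\in\arg\min_{|\mathbf b|_1\le r_n}E_nH(g_s-\mathbf b^T\tilde{\mathbf X}).\tag{4}$$
Also let $\hat d$ be the number of singular values above $n^{-1/9}$ of the $J\times S$ matrix $\{\hat m_{s,j}/j\}$.

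THEOREM 4. *Assume (D) and $\sup_tEX_t^2<\infty$. With probability one, $\hat d=p$ for all large $n$, and for each $j\le p$:*

(a) $\|\hat\xi_j-\xi_j^*\|_\nu\to0$ *for every $1\le\nu<2$;*

(b) $\|[\hat\xi_j]_M-\xi_j^*\|\to0$;

(c) $\|\hat\xi_j-\xi_j^*\|\to0$, *provided that $r_n^2u(n^{1/17})\to0$.*

With $r_n=\log n$, the proviso in (c) holds whenever $\sup_t\|X_t\|_q<\infty$ for some $q>2$. So under weaker hypotheses than HR's, a single almost sure limit replaces their iterated limit in probability. More generally, any prescribed bound on $u$ that tends to zero can be accommodated by letting $r_n$ grow slowly.

The next result shows that some such prior information is indispensable. Call a model *regular* if it satisfies the following conditions:

- $Y=\xi+Z$, where $\xi\in L_X^2$ and $Z$ are standard normal and $Z$ is independent of $X$;
- (IR2) holds with $\mathcal E=\operatorname{span}\{\xi\}$;
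- $R$ and almost all paths of $X$ are continuous.

With slices $\{Y\le0\}$ and $\{Y>0\}$, a regular model meets all our standing assumptions, with $p_s=1/2$ and $\mu_1=1/\pi$. Let $\angle(\hat\xi,\xi)$ be the angle in $L^2$ between the lines spanned by $\hat\xi$ and $\xi$, taken to be a right angle if $\hat\xi=0$. Then $\sin\angle(\hat\xi,\xi)\le\|\hat\xi\pm\xi\|$.

THEOREM 5. *Let $T=[0,1]$. For every sequence of finite designs and linear estimators $\hat\xi_n$, there is a regular model in which $\angle(\hat\xi_n,\xi)$ does not tend to zero in probability. In this model each $X_t$ has finite moments of all orders.*

REMARKS. (a) The variances in Theorem 5 are bounded, by continuity. Hence $\nu<2$ in Theorem 4(a) cannot be extended to $\nu=2$, and the clipping in Theorem 4(b) cannot be omitted, for any linear estimator.

(b) In these models $u(x)\to0$, since $\{X_t\}$ is compact in $L^2$. Under (D), Theorem 4(c) therefore applies with *some* sequence $r_n$. What Theorem 5 excludes is a rule that finds such a sequence from the data.

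**4. Rates of convergence.** Now fix $n$ and arbitrary points $t_1,\dots,t_J$. Suppose that
$$\sup_t\|X_t\|_q\le\kappa\qquad\text{for some }q>2,\ \kappa\ge1.\tag{5}$$
Since $T$ carries no measure, we describe the regularity of the indices by
$$D_J(r)=\sup_{\xi\in\mathcal E,\ \|\xi\|=1}\ \min_{|\mathbf b|_1\le r}\|\xi-\mathbf b^T\mathbf X\|^2.$$
This quantity includes the discretization error. Under (D), it tends to zero as $r\to\infty$ and $J\to J_\infty$, whatever the indices are.

Given $\delta\in(0,1)$, put
$$L=\log(8JS/\delta),\quad \epsilon=L/n,\quad \tau=\epsilon^{-1/q},\quad \eta=\epsilon^{1-2/q},\quad \omega(r)=r\sqrt\epsilon+r^2\eta.$$
For a constant $\Lambda>0$, use in (1) a solution of the convex problem
$$\hat{\mathbf b}_s\in\arg\min_{\mathbf b}\big\{E_n(g_s-\mathbf b^T\tilde{\mathbf X})^2+\Lambda\,\omega(|\mathbf b|_1)\big\}.\tag{6}$$

The analysis rests on two facts. The first is that (IR2) passes the moments of the process to the indices, which is not true of general elements of $L_X^2$.

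LEMMA 6. *If (5) holds and $D_J(r_0)\le1/4$, then $\|\xi\|_q\le2\kappa r_0\|\xi\|$ for all $\xi\in\mathcal E$.*

The second is a lower bound for the empirical norm that uses only marginal moments. Its proof applies Maurey's sampling argument separately at each height of the function, in the spirit of Rudelson and Vershynin (2008) and Haviv and Regev (2016). Here the contributions of the heights form a geometric series, so no logarithm is lost.

LEMMA 7. *Under (5), with probability at least $1-(J+1)e^{-L}$,*
$$\|\mathbf b^T\tilde{\mathbf X}\|^2\le96\,E_n(\mathbf b^T\tilde{\mathbf X})^2+C\eta|\mathbf b|_1^2\qquad\text{for all }\mathbf b\in\mathbb R^J,$$
*where $C$ depends only on $q$ and $\kappa$.*

THEOREM 8. *Assume (5) and $D_J(r_0)\le1/4$ for some $r_0\ge1$. Let*
$$\rho=\inf_{r\ge r_0}\{D_J(r)+\omega(r)\}.$$
*If $q\le4$, let $\Lambda>0$ be arbitrary. If $q>4$, let $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $q,\kappa,r_0$. If $\rho\le c$, then with probability at least $1-\delta$,*
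$$\max_{j\le p}\|\hat\xi_j-\xi_j^*\|^2\le C\rho.$$
*The constants $c,C>0$ depend only on $q,\kappa,r_0,\Lambda$ and the quantities in Lemma 2.*

The estimator does not use $D_J$, and the bound is optimal for every shape of that function. Let $T$ be a metric space and let $t_1,\dots,t_J$ be distinct. Fix $\kappa\ge2\sqrt q$, $r_0\ge2$ and any function $a:[r_0,\infty)\to[0,1/4]$. Let $\mathcal M$ be the class of regular models that satisfy (5) and $D_J(r)\le a(r)$ for all $r\ge r_0$.

THEOREM 9. *Let $J\ge4$. Define $\eta$ and $\omega$ with $\epsilon=\min(1,n^{-1}\log J)$, and put*
$$\bar\rho=\min\Big[1,\ \inf_{r\ge r_0}\{a(r)+\omega(r)\}\Big].$$
*If $q>4$, assume that $J\ge(32n\bar\rho)^{1+\beta}$ for some $\beta>0$. Then every linear estimator satisfies*
$$\sup_{\mathcal M}P\{\sin^2\angle(\hat\xi,\xi)\ge c\bar\rho\}\ge1/7,$$
*where $c>0$ is absolute if $q\le4$ and depends only on $\beta$ otherwise.*

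For fixed $\delta<1/7$, Theorems 8 and 9 agree up to constants.

COROLLARY 10. *Let $J=J_n\ge4$, and consider linear estimators under the loss $\sin^2\angle(\hat\xi,\xi)$.*

(a) *If $a(r)\to0$, consistency in probability uniformly over $\mathcal M$ is attainable if and only if $\log J_n=o(n)$.*

(b) *Let $a(r)=\frac14(r/r_0)^{-2\alpha/(1-\alpha)}$ with $0<\alpha<1$. If $J_n\ge n$ and $\log J_n=o(n)$, the minimax rate in probability is*
$$(n^{-1}\log J_n)^{\alpha\min\{1/(1+\alpha),\,1-2/q\}}.$$

REMARKS. (a) In Corollary 10(b), tails cease to affect the rate at $q=2+2/\alpha>4$. Thus HR's four moments never give the light-tailed rate for these classes.

(b) In a fixed model, surplus design points can be discarded, as in Section 3. Corollary 10(a) describes the cost when any of the observed points may be needed.

**5. Examples.** The following examples illustrate Theorem 8, with $\delta=1/n$ and $\log J=o(n)$. In the first two, $T=[0,1]$, $t_j=j/J$ and $J\to\infty$.

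EXAMPLE 1. Suppose that $\|X_s-X_t\|\le|s-t|^\gamma$ and that each index is the integral of $X$ against a finite signed measure. This includes the integral index and the point-evaluation index simulated by HR. Moving the mass of each cell to its right endpoint gives $D_J(r_0)=O(J^{-2\gamma})$ for some fixed $r_0$. Under HR's fourth-moment assumption, the squared error is therefore
$$O_p\big(J^{-2\gamma}+\{\log(nJ)/n\}^{1/2}\big).$$

EXAMPLE 2. Let $R(s,t)=\min(s,t)$, and let each index be a stochastic integral $\int f\,dX$ with $f$ Hölder continuous of order $\alpha<1$. Such an index need not be a continuous functional of the path. Approximate $f$ by a function with $m\le J$ nearly equal steps ending at design points. The squared error is $O(m^{-2\alpha})$, and summation by parts gives coefficients of $\ell_1$ norm $O(m^{1-\alpha})$. Hence
$$\rho=O\big(J^{-2\alpha}+\epsilon^{\alpha\min\{1/(1+\alpha),\,1-2/q\}}\big).$$

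EXAMPLE 3. Let $X_1,X_2,\dots$ and $Z$ be independent standard normal variables, $t_j=j$ and $Y=X_1+Z$. For every $k$, HR's coefficient vector lies in the span of the $n$ data vectors. For $J\ge n$ this is a uniformly distributed $n$-dimensional subspace of $\mathbb R^J$, so $E\cos^2\angle(\hat\xi_{n,k,1},X_1)\le n/J$. Their estimator thus fails when $J/n\to\infty$, however $k$ is chosen. Since $D_J(1)=0$, the estimator based on (6) with $q=4$ has squared error $O_p(\{\log(nJ)/n\}^{1/2})$.

**6. Proofs.** The standard concentration, symmetrization and contraction inequalities used below can be found in Boucheron, Lugosi and Massart (2013). The constants $c,C$ may change from line to line.

PROOF OF PROPOSITION 1. By (IR1), the conditional expectation in (a) equals $E(U\mid\xi_1,\dots,\xi_p)$. This lies in $\mathcal E$ by (IR2), and its difference from $U$ is orthogonal to $\mathcal E$. So it equals $QU$.

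If $U\in L_X^2$ and $QU=0$, then (a) gives $E(U\zeta_s)=E(Ug_s)=0$. Hence $\zeta_s\in\mathcal E$. Finally, $\Psi_X(\zeta_s)=p_sh_s$ and $AA^*=\sum_sp_s^{-1}\zeta_s\otimes\zeta_s$. $\square$

PROOF OF LEMMA 2. For small $c$ we have $\hat p_s\ge p_s/2$ and, by Weyl's inequality, $\hat\mu_p\ge\mu_p/2$. This bounds $\hat c_{sj}$. Replacing $\hat p_s$ by $p_s$ changes $\hat c_{sj}$ by at most $Ce$. It therefore suffices to consider the map $F:\mathbb R^p\to\mathcal E$ with columns $\hat\mu_j^{-1/2}A\hat{\mathbf w}_j$.

The entries of $F^*F-I$ are $\hat{\mathbf w}_i^T(\mathbf G-\hat{\mathbf G})\hat{\mathbf w}_j/\sqrt{\hat\mu_i\hat\mu_j}$, so $\|F^*F-I\|\le2e/\mu_p\le1/2$. Then $O=F(F^*F)^{-1/2}$ is an isometry onto $\mathcal E$, and $\|F-O\|\le2e/\mu_p$. Take its columns as the $\xi_j^*$.

Suppose that $\mu_j$ is at distance $\gamma>0$ from the other eigenvalues. Since $|(\mathbf G-\mu_jI)\hat{\mathbf w}_j|\le2e$, we have $\min_\pm|\hat{\mathbf w}_j\pm\mathbf w_j|\le3e/\gamma$. Together with $|\hat\mu_j-\mu_j|\le e$, this proves the last assertion. $\square$

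PROOF OF PROPOSITION 3. Write $\mathbf R=\mathbf R_J$ and $\kappa^2=\sup_tEX_t^2<\infty$. For any clipping level $\tau$,
$$\|\mathbf X\mathbf X^T-\tilde{\mathbf X}\tilde{\mathbf X}^T\|_{\rm HS}\le2|\mathbf X||\mathbf X-\tilde{\mathbf X}|.$$
Consequently, $E\|\hat{\mathbf R}-\mathbf R\|_{\rm HS}\le J\{\tau^2n^{-1/2}+4\kappa u(\tau)^{1/2}\}$. Letting $\tau$ grow slowly gives $\|\hat{\mathbf R}-\mathbf R\|_{\rm HS}=o_p(J)$. For the unclipped means, $E|\hat{\mathbf m}_s-\mathbf m_s|^2\le\kappa^2J/n$ and $|\mathbf m_s|^2\le\kappa^2J$.

Fix $k=k_\ell$, and choose $\gamma>0$ such that $\lambda_k-\lambda_{k+1}\ge3\gamma J$ for large $n$. Let $\phi(x)$ be zero for $x\le\lambda_{k+1}/J+\gamma$, equal to $1/x$ for $x\ge\lambda_k/J-\gamma$, and linear in between. Its Lipschitz constant is at most $\gamma^{-2}$.

We have $J\mathbf R_k^-=\phi(\mathbf R/J)$. By Weyl's inequality, $J\hat{\mathbf R}_k^-=\phi(\hat{\mathbf R}/J)$ with probability tending to one. A Lipschitz function acts on symmetric matrices with the same constant in the Hilbert–Schmidt norm. Thus $\mathbf b_s=\mathbf R_k^-\mathbf m_s$ satisfies
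$$|\mathbf b_s|=O(J^{-1/2}),\qquad|\hat{\mathbf b}_s-\mathbf b_s|=o_p(J^{-1/2}).$$
It follows that $\|\hat\zeta_s-\mathbf b_s^T\mathbf X\|$ and the first term on the right of (2) are $o_p(1)$.

By (D), the projection $\mathbf m_s^T\mathbf R^-\mathbf X$ of $g_s$ tends to $\zeta_s$. Its squared distance from $\mathbf b_s^T\mathbf X$ is
$$\mathbf m_s^T(\mathbf R^--\mathbf R_k^-)\mathbf m_s\le\operatorname{tr}\{(\mathbf R^--\mathbf R_k^-)\mathbf K_J\},$$
because $\mathbf m_s\mathbf m_s^T\le\mathbf K_J$ by the Cauchy–Schwarz inequality. Now apply (3), (2) and Lemma 2. $\square$

PROOF OF THEOREM 4. Let $\kappa^2=\sup_tEX_t^2$. In the first two steps we fix a slice and drop its subscript.

*Step 1: the Huber risk.* The function $H$ is $2M$-Lipschitz. For $|\mathbf b|_1\le r_n$, the variable $H(g-\mathbf b^T\tilde{\mathbf X})-H(g)$ is therefore bounded by $2Mr_n\tau$. Let $\Gamma_n$ be the supremum over these $\mathbf b$ of the absolute difference between its sample mean and its expectation. Symmetrization and contraction give
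$$E\Gamma_n\le8Mr_n\tau\sqrt{2\log(2J)/n}=O(r_nn^{-1/16}).$$
By the bounded differences inequality, $P(\Gamma_n>E\Gamma_n+Mr_n\tau n^{-1/4})\le e^{-\sqrt n/8}$. Hence $\Gamma_n\to0$ almost surely. Replacing $\tilde{\mathbf X}$ by $\mathbf X$ changes the expectation by at most $2Mr_n\kappa^2/\tau\to0$.

Every fixed finite combination $f$ of the $X_{t_j}$ is eventually feasible in (4), and $EH(g-f)\le E(g-f)^2$. By (D), almost surely,
$$\limsup_nEH(g-\hat\zeta)\le E(g-\zeta)^2.\tag{7}$$
Fix a sample sequence for which this holds.

*Step 2: use of (IR2).* Write $\hat\zeta=V+N$ with $V=Q\hat\zeta$, and put $W=g-V$. Since $H$ is convex, and quadratic on $[-M,M]$,
$$H(W-N)\ge H(W)-H'(W)N+\min(N^2,M^2/4)\,I(|W|\le M/2).$$
Proposition 1(a) gives $E\{H'(W)N\}=0$. Therefore
$$EH(g-\hat\zeta)\ge EH(g-V)+E\{\min(N^2,M^2/4)\,I(|W|\le M/2)\}.\tag{8}$$
As $H(x)\ge2|x|-1$, (7) and (8) show that $\|V\|_1$ is bounded. So $V$ stays in a compact subset of the finite-dimensional space $\mathcal E$. Along a subsequence on which $V\to V_0$, Fatou's lemma gives
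$$\liminf EH(g-V)\ge E(g-V_0)^2=E(g-\zeta)^2+\|V_0-\zeta\|^2.$$
Comparing with (7), we conclude that $\|V-\zeta\|\to0$ and that the last term in (8) tends to zero.

Since $W$ converges in $L^2$, we also have $M^2P(|W|>M/2)\to0$. Thus $E\min(N^2,M^2/4)\to0$. With $d_n(U)=\|\min(|U|,M)\|$, which is subadditive and at most $\|U\|$, we obtain
$$d_n(\hat\zeta_s-\zeta_s)\to0\qquad\text{for every }s.\tag{9}$$

*Step 3: the indices.* For $1\le\nu<2$,
$$E|U|^\nu\le d_n(U)^\nu+M^{\nu-2}\|U\|^2.\tag{10}$$
Because $\|\hat\zeta_s\|\le\kappa\log n$, (9) and (10) give $\|\hat\zeta_s-\zeta_s\|_\nu\to0$. Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely for large $n$,
$$\max_{j,s}|\hat m_{s,j}-m_{s,j}|\le\kappa^2/\tau+2\tau n^{-1/4}=O(n^{-1/8}).\tag{11}$$
By (2) and the law of large numbers for $\hat p_s$, the quantity $e$ of Lemma 2 tends to zero almost surely. That lemma and (9) yield $d_n(\hat\xi_j-\xi_j^*)\to0$ and $\|\hat\xi_j\|=O(\log n)$. Now (10) proves (a).

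For (b), use $|[x]_M-[y]_M|\le2\min(|x-y|,M)$. Also $\|[\xi]_M-\xi\|\to0$ uniformly on the unit sphere of $\mathcal E$, by compactness.

For (c), the convexity of $x\mapsto(|x|-M/4)_+^2$ gives
$$E\{\hat\zeta_s^2I(|\hat\zeta_s|>M/2)\}\le4\max_jE(r_n|X_{t_j}|-M/4)_+^2\le4r_n^2\,u\Big(\frac M{4r_n}\Big).$$
This tends to zero, since $M/(4r_n)\ge n^{1/17}$ eventually. Moreover,
$$\|\hat\zeta_s-\zeta_s\|^2\le d_n(\hat\zeta_s-\zeta_s)^2+4E\{\hat\zeta_s^2I(|\hat\zeta_s|>M/2)\}+4E\{\zeta_s^2I(|\zeta_s|>M/2)\}.$$
The right side tends to zero, and Lemma 2 gives (c).

*Step 4: the dimension.* The matrix $\{m_{s,j}/j\}=\{E(X_{t_j}\zeta_s)/j\}$ has rank at most $p$, and by (D) its rank is eventually $p$. Its $p$th singular value is nondecreasing in $J$. By (11), its estimate has error $O(n^{-1/8})$ in the Hilbert–Schmidt norm. Hence $\hat d=p$ eventually. $\square$

PROOF OF THEOREM 5. We use a diagonal argument of the kind in Devroye (1982). Take tent functions $\phi_0$ and $\phi_k,\phi_k'$, $k\ge1$, of height one, with disjoint supports in $(0,1]$ that shrink to $0$ as $k\to\infty$. Let $\xi,Z,N_1,N_2,\dots$ be independent standard normal variables. Independently of these and of each other, let $W_k$ equal $\pm2^{-k}\pi_k^{-1/2}$ with probability $\pi_k/2$ each, and zero otherwise. The probabilities $\pi_k$, which will be summable, and signs $\theta_k$ are chosen below. Put $Y=\xi+Z$ and
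$$X_t=\Big(\xi+\sum_{k\ge1}2^{-k}N_k\Big)\phi_0(t)+\sum_{k\ge1}\big\{(8^{-k}N_k+W_k)\phi_k(t)+\theta_kW_k\phi_k'(t)\big\}.$$
Call this model $P_\infty$. Let $P_k$ be the model in which $W_l$ is replaced by zero for all $l>k$.

All these models are regular. Each $N_k$ lies in $L_X^2$, and hence so does $\xi$. The identity $E(X_t\mid\xi)=\xi\phi_0(t)$ gives (IR2). The coefficients of $\phi_k$ and $\phi_k'$ tend to zero almost surely and in $L^2$, which gives continuity. Each $X_t$ is the sum of a normal and a bounded variable.

Suppose that $\hat\xi_n$ is consistent under every $P_k$, $k<\infty$, for all choices of the parameters, since otherwise we are done. Write
$$\hat\xi_n=\hat a\Big(\xi+\sum_k2^{-k}N_k\Big)+\sum_k\{\hat a_k(8^{-k}N_k+W_k)+\hat a_k'\theta_kW_k\},$$
where the coefficients are functions of the data. If $\hat a=0$, the angle is a right angle. Otherwise,
$$\tan^2\angle(\hat\xi_n,\xi)=\sum_k\Big(2^{-k}+8^{-k}\frac{\hat a_k}{\hat a}\Big)^2+\sum_k\Big(\frac{\hat a_k+\theta_k\hat a_k'}{\hat a}\Big)^2EW_k^2.\tag{12}$$

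Suppose that $n_l,\pi_l,\theta_l$ have been chosen for $l<k$, with $n_0=0$. Choose $n_k>n_{k-1}$ so that, under $P_{k-1}$, the left side of (12) is at most $4^{-k-1}$ with probability at least $3/4$. On that event, $\hat a\ne0$ and $|\hat a_k/\hat a|\ge4^k/2$. Since $\max_\pm|\hat a_k\pm\hat a_k'|\ge|\hat a_k|$, there is a sign $\theta_k$ for which
$$\hat a\ne0,\qquad|\hat a_k+\theta_k\hat a_k'|\ge4^k|\hat a|/2\tag{13}$$
has $P_{k-1}$-probability at least $3/8$. Set $\pi_k=2^{-k}/(8n_k)$.

Samples of size $n_k$ from $P_{k-1}$ and $P_\infty$ can be coupled so that they differ with probability at most $n_k\sum_{l\ge k}\pi_l\le1/8$. So (13) has $P_\infty$-probability at least $1/4$. Under $P_\infty$ we have $EW_k^2=4^{-k}$, and (13) makes (12) at least $4^{k-1}$. This holds for every $k$. $\square$

PROOF OF LEMMA 6. Let $\xi\in\mathcal E$ have norm one. Choose $U=\mathbf b^T\mathbf X$ with $|\mathbf b|_1\le r_0$ and $\|\xi-U\|\le1/2$. By Proposition 1(a) and Jensen's inequality, $\|QU\|_q\le\kappa r_0$. The remainder $\xi-QU$ lies in $\mathcal E$ and has norm at most $1/2$. Repeating the argument expresses $\xi$ as a series whose terms have $L^q$ norms at most $2^{-i}\kappa r_0$, $i\ge0$. $\square$

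The next two proofs use the following forms of Bernstein's inequality. If $|U|\le B$, then with probability at least $1-2e^{-x}$,
$$|E_nU-EU|\le\sqrt{2xEU^2/n}+Bx/n.\tag{14}$$
If $0\le U\le B$, each of the inequalities
$$E_nU\le2EU+Bx/n,\qquad EU\le2E_nU+2Bx/n\tag{15}$$
holds with probability at least $1-e^{-x}$. Note also that $\tau^{-q}=\epsilon$ and $\tau^2\epsilon=\tau^{2-q}=\eta$.

PROOF OF LEMMA 7. For $k\ge1$, put
$$y_k=2^{-k}\tau,\qquad d_k=\lceil2^{2kq/(q+2)}\rceil\ge k+1.$$
Let $\mathcal N_k$ consist of all averages of $d_k$ variables chosen, with repetition, from the $\pm\tilde X_{t_j}$. It has at most $(2J)^{d_k}\le e^{d_kL}$ members.

Apply (15), first with $x=L$ and then with $x=2d_kL$. Outside an event of probability $Je^{-L}+\sum_ke^{-d_kL}\le(J+1)e^{-L}$, we have
$$\max_jE_n|\tilde X_{t_j}|^q\le2\kappa^q+1\tag{16}$$
and, for all $k$ and all $f'\in\mathcal N_k$,
$$P(|f'|>2y_k/3)\le2P_n(|f'|>2y_k/3)+4d_k\epsilon.\tag{17}$$
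Fix such a sample. By homogeneity, it suffices to consider $f=\mathbf b^T\tilde{\mathbf X}$ with $|\mathbf b|_1=1$.

Draw $d_k$ independent labels $j$ with probabilities $|b_j|$, and average the variables $\operatorname{sign}(b_j)\tilde X_{t_j}$ to obtain $f_k\in\mathcal N_k$. Let $E'$ denote expectation over the labels. Symmetrization, Khintchine's inequality and Jensen's inequality give, pointwise,
$$E'|f_k-f|^q\le(2\sqrt q)^qd_k^{-q/2}\sum_j|b_j||\tilde X_{t_j}|^q.$$
Integrate with respect to $P+P_n$ and use (16). Some $f_k\in\mathcal N_k$ then satisfies $(E+E_n)|f_k-f|^q\le Cd_k^{-q/2}$. By Markov's inequality and the choice of $d_k$,
$$(P+P_n)(|f_k-f|>y_k/3)\le C\epsilon\,2^{kq}d_k^{-q/2}\le Cd_k\epsilon.$$
Passing from $f$ to $f_k$, applying (17) and passing back, we get
$$P(|f|>y_k)\le2P_n(|f|>y_k/3)+Cd_k\epsilon.$$

Since $|f|\le\tau$, we have $f^2\le\sum_k4y_k^2I(|f|>y_k)$. Also $\sum_k4y_k^2I(|f|>y_k/3)\le48f^2$. Hence
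$$Ef^2\le96E_nf^2+C\eta\sum_k4^{-k}d_k.$$
The series converges because $4^{-k}d_k\le2\cdot2^{-4k/(q+2)}$. $\square$

PROOF OF THEOREM 8. Taking $c\le1$ ensures that $\epsilon\le1$. So $\tau\ge1$ and $\tilde g_s=g_s$. By Lemma 6, the variables $X_{t_j}$, $g_s$ and $\zeta_s$ all have $L^q$ norm at most $\kappa_1=2\kappa r_0$.

Let $U,V$ be any two of them, and put $W=\max(|U|,|V|)$. Then
$$\begin{gathered}\|U-\tilde U\|^2\le\kappa_1^q\eta,\qquad E(\tilde U\tilde V)^2\le2\kappa_1^q\tau^{(4-q)_+},\\ |E(UV)-E(\tilde U\tilde V)|\le E\{W^2I(W>\tau)\}\le2\kappa_1^q\eta.\end{gathered}\tag{18}$$
Since $\epsilon\tau^{(4-q)_+}=\max(\epsilon,\eta^2)$, (14) shows that, with probability at least $1-2e^{-L}$,
$$|E_n(\tilde U\tilde V)-E(UV)|\le C_1(\sqrt\epsilon+\eta).\tag{19}$$
Here $C_1$ depends only on $q$ and $\kappa_1$.

Choose $r\ge r_0$ with $D_J(r)+\omega(r)\le2\rho$. As $\|\zeta_s\|\le1$, there is a $\mathbf b_s^*$ with $|\mathbf b_s^*|_1\le r$ and $\|\zeta_s-\mathbf b_s^{*T}\mathbf X\|^2\le D_J(r)$. Put $f_s^*=\mathbf b_s^{*T}\tilde{\mathbf X}$. By (18), $\|\tilde\zeta_s-f_s^*\|^2\le C\rho$. By (15) with $B=(1+r)^2\tau^2$, with probability at least $1-e^{-L}$,
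$$E_n(\tilde\zeta_s-f_s^*)^2\le C\rho.\tag{20}$$

We work on the event where Lemma 7 applies, (20) holds for all $s$, and (19) holds for all pairs $(X_{t_j},g_s)$, $(X_{t_j},\zeta_s)$ and $(g_s,g_s)$. Its complement has probability at most
$$(4JS+3S+J+1)e^{-L}\le8JSe^{-L}=\delta,$$
where we used $S\ge2$, which follows from $\sum_s\zeta_s=0$ and $p\ge1$.

Drop the subscript $s$, and put $\hat f=\hat{\mathbf b}^T\tilde{\mathbf X}$ and $\hat r=|\hat{\mathbf b}|_1$. Comparing $\hat{\mathbf b}$ with $\mathbf b^*$ in (6) gives
$$E_n(\tilde\zeta-\hat f)^2+\Lambda\omega(\hat r)\le E_n(\tilde\zeta-f^*)^2+\Lambda\omega(r)+2E_n\{(g-\tilde\zeta)(\hat f-f^*)\}.$$
Because $E(X_{t_j}g)=E(X_{t_j}\zeta)$, (19) bounds the last term by $4C_1(\sqrt\epsilon+\eta)(\hat r+r)$. The part involving $r$ is at most $C\rho$. The part involving $\hat r$ is treated in two cases.

- If $q>4$, then $\eta\le\sqrt\epsilon$, and it is at most $\Lambda\omega(\hat r)/2$ for $\Lambda\ge\Lambda_0=16C_1$.
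- If $q\le4$, it is at most $8C_1\eta\hat r\le\Lambda\eta\hat r^2/2+32C_1^2\eta/\Lambda$.

In both cases,
$$E_n(\tilde\zeta-\hat f)^2+\omega(\hat r)\le C\rho.\tag{21}$$

Lemma 7, (20) and (21) now yield
$$\|\hat f-f^*\|^2\le96E_n(\hat f-f^*)^2+C\eta(\hat r+r)^2\le C\rho.$$
By (18), $\|\hat\zeta-\hat f\|^2\le C\eta\hat r^2\le C\rho$ and $\|f^*-\zeta\|^2\le C\rho$. Therefore $\|\hat\zeta_s-\zeta_s\|^2\le C\rho$ for every $s$.

Finally, the first term on the right of (2) is at most $C_1\hat r(\sqrt\epsilon+\eta)\le C\rho$, and $|\hat p_s-p_s|\le C\rho$ by (19). Thus $e\le C\sqrt\rho$, and Lemma 2 completes the proof. $\square$

PROOF OF THEOREM 9. It suffices to specify $\mathbf X$. We extend it to $T$ by $X_t=\sum_j\phi_j(t)X_{t_j}$, where the $\phi_j$ are continuous, have disjoint supports and satisfy $0\le\phi_j\le1=\phi_j(t_j)$. In both constructions below, each coordinate is a multiple of $\xi$ plus a centered variable independent of $\xi$, so (IR2) holds. Condition (5) holds because a standard normal variable has $L^q$ norm at most $\sqrt q$.

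Let $r_*=\max\{r_0,\omega^{-1}(\bar\rho/2)\}$. For $r_0\le r<r_*$ we have $a(r)>\bar\rho/2$. Hence a model of this form belongs to $\mathcal M$ if
$$D_J(1)\le\bar\rho/2\qquad\text{and}\qquad D_J(r_*)=0.\tag{22}$$
Since $\omega(r_*)\ge\bar\rho/2$, one of the following cases occurs. In each we put a prior on a parameter $\boldsymbol\theta$ and show that $\tan^2\angle(\hat\xi,\xi)\ge c\bar\rho$ with probability at least $1/7$, which suffices.

*Case 1: $r_*^2\eta\ge\bar\rho/4$.* This case always occurs if $q\le4$ or $\epsilon=1$. We hide signs on rare events, as in Ehrenfeucht et al. (1989). Put
$$m=\min\{n,\lfloor\log_2(J-2)\rfloor\},\qquad\pi_0=m/(2n)\ge\epsilon/4,\qquad\sigma^2=\pi_0^{1-2/q}\ge\eta/4.$$
Let $U$ take each value $1,\dots,m$ with probability $1/(2n)$, and the value $0$ otherwise. Let $\chi$ be a fair sign and $N$ standard normal, with $\xi,Z,U,\chi,N$ independent. For $\mathbf v\in\{-1,1\}^m$, set $W_{\mathbf v}=\pi_0^{-1/q}\chi v_U$, where $v_0=0$. Then $\|W_{\mathbf v}\|_q=1$.

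Let $\Delta=\min(\bar\rho/2,r_*^2\sigma^2/16)\ge\bar\rho/256$. For $\boldsymbol\theta\in\{-1,1\}^m$, define
$$X_{t_1}=\xi+\sqrt\Delta N,\qquad X_{t_2}=\sigma N+W_{\boldsymbol\theta}.$$
Let $2^m$ further coordinates be the $W_{\mathbf v}$ in a fixed order, and let the rest be zero. Then
$$\xi=X_{t_1}-(\sqrt\Delta/\sigma)(X_{t_2}-W_{\boldsymbol\theta}).$$
The coefficients have $\ell_1$ norm at most $1+r_*/2\le r_*$, and $\|\xi-X_{t_1}\|^2=\Delta$. So (22) holds.

Write $\hat\xi=b_1X_{t_1}+b_2X_{t_2}+\sum_{\mathbf v}b_{\mathbf v}W_{\mathbf v}$ and $z_l=\sum_{\mathbf v}b_{\mathbf v}v_l$. If $b_1=0$, the angle is a right angle. Otherwise,
$$b_1^2\tan^2\angle(\hat\xi,\xi)=(b_1\sqrt\Delta+b_2\sigma)^2+\frac{\sigma^2}m\sum_{l=1}^m(b_2\theta_l+z_l)^2.$$

Draw $\boldsymbol\theta$ uniformly. A given value $l$ is absent from the sampled values of $U$ with probability $(1-1/(2n))^n\ge1/2$. In that case $\theta_l$ is a fair sign given the data, so $|b_2\theta_l+z_l|\ge|b_2|$ with conditional probability at least $1/2$. The fraction of $l$ satisfying this inequality thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event, with $x=b_2\sigma/b_1$,
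$$\tan^2\angle(\hat\xi,\xi)\ge(\sqrt\Delta+x)^2+x^2/8\ge\Delta/9.$$

*Case 2: $q>4$, $\epsilon<1$ and $r_*\sqrt\epsilon\ge\bar\rho/4$.* This is the usual sparse Gaussian construction [cf. Raskutti, Wainwright and Yu (2011)]. Note that $\bar\rho\ge\epsilon$. Put
$$c_0=\tfrac1{16}\sqrt{\beta/(1+\beta)},\qquad\gamma=c_0\sqrt\epsilon,\qquad m=\lceil\bar\rho/\epsilon\rceil,\qquad B=\lfloor(J-1)/m\rfloor.$$
We have $m\le2n\bar\rho\le J^{1/(1+\beta)}/16$, so $B\ge J/(2m)\ge8J^{\beta/(1+\beta)}$.

Select $m$ disjoint blocks of $B$ coordinates in $\mathbb R^{J-1}$. Let $\boldsymbol\theta$ have one entry $\gamma$ in each block, and zeros elsewhere. With $\mathbf N$ a standard normal vector independent of $(\xi,Z)$, take
$$X_{t_1}=\xi+\boldsymbol\theta^T\mathbf N,\qquad(X_{t_2},\dots,X_{t_J})^T=\mathbf N.$$
Then $|\boldsymbol\theta|_1\le2c_0\bar\rho/\sqrt\epsilon\le r_*/2$ and $c_0^2\bar\rho\le|\boldsymbol\theta|^2\le\bar\rho/2$, so (22) holds.

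For $\hat\xi=b_1X_{t_1}+\mathbf b^T\mathbf N$ with $b_1\ne0$, we have $\tan^2\angle(\hat\xi,\xi)=|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2$, where $\hat{\boldsymbol\theta}=-\mathbf b/b_1$. If $b_1=0$, the angle is a right angle and we set $\hat{\boldsymbol\theta}=0$.

The law of $(\mathbf N,Y)$ does not involve $\boldsymbol\theta$. Given $(\mathbf N,Y)$, the variable $X_{t_1}$ is normal with mean $Y/2+\boldsymbol\theta^T\mathbf N$ and variance $1/2$. So two parameters that differ in one block give samples at Kullback–Leibler divergence $2n\gamma^2=2c_0^2\log J$.

Draw the $m$ positions independently and uniformly, and estimate each by the position of the largest entry of $\hat{\boldsymbol\theta}$ in its block. By Fano's inequality, applied conditionally on the other blocks, each estimate is wrong with probability at least
$$1-\frac{2c_0^2\log J+\log2}{\log B}\ge\frac12.$$
With probability at least $1/3$, a quarter or more of the blocks are therefore wrong. Each wrong block contributes at least $\gamma^2/2$ to $|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2$. Hence $\tan^2\angle(\hat\xi,\xi)\ge m\gamma^2/8\ge c_0^2\bar\rho/8$ on that event. $\square$

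PROOF OF COROLLARY 10. (a) If $\log J_n=o(n)$, apply Theorem 8 with $\delta=1/n$. Otherwise $\log J_n\ge cn$ along a subsequence. There $\bar\rho$ is bounded away from zero and eventually $J_n\ge(32n)^2$, so Theorem 9 applies.

(b) Balancing $a(r)$ against each term of $\omega(r)$ shows that $\bar\rho$ has the order of $\max\{\epsilon^{\alpha/(1+\alpha)},\eta^\alpha\}$. Theorem 8 with $\delta=1/n$ gives the upper bound, since $\log(nJ_n)\le2\log J_n$. As $J_n\ge n$, we also have $n\bar\rho=O(J_n^{1-c})$ for some $c>0$. The condition of Theorem 9 therefore holds for some $\beta>0$ and all large $n$. $\square$
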